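# Sharp Forest Sizes for Generalized Fiducial Selection of Honest Regression Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized fiducial inference turns an honest random forest into a probability distribution over its trees. The theorem of Wu, Hannig and Lee states that this distribution concentrates on the smallest true trees when the forest has $N=o(\sqrt{\log n/\log\log n})$ members. Its proof treats the trees as fixed. This paper finds the exact limit on $N$ when each tree is grown from the responses in its own subsample by an arbitrary algorithm. For a fixed tree-structured regression function, concentration holds for all honest forests containing a minimal true tree if and only if $\log N=o((\log n)^{1/4})$. The trees may have a linear number of leaves, and the earlier separation condition is replaced by a necessary and sufficient one. For trees chosen without the responses, the sharp condition is $N=o(\sqrt n/(\log n)^{l_0/2})$, where $l_0$ is the size of the smallest true tree.

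**Keywords:** fiducial probability, honesty, model selection consistency, random forests, scan statistics

## 1 Introduction

Forests of regression trees (Breiman, 2001) are a standard tool for fitting the model

$$Y_i=f(X_i)+\epsilon_i,\qquad i=1,\dots,n,$$

where $X_i\in\mathbb R^p$ and the errors are iid $N(0,\sigma^2)$, independent of the design. An honest tree uses only part of the responses to choose its splits (Wager and Athey, 2018).

Wu, Hannig and Lee (2019), hereafter WHL, assigned a fiducial probability to each tree of an honest forest. Their Theorem 4.1 says that the smallest true trees in the forest receive total probability tending to one. Besides the presence of a true tree, it requires $o(\sqrt{\log n/\log\log n})$ trees, each with at most $n^\alpha$ leaves for some $\alpha<1$. It also requires every false tree with $l$ leaves to have squared approximation error much larger than $l\log n$.

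Stronger results are available for fixed candidate models. Rossell (2018) bounded the expected posterior or normalized information-criterion weight of an overfitted linear model. With the penalty used by WHL, such bounds accommodate about $n^{1/2-\varepsilon}$ fixed supermodels of the truth. They do not apply to models chosen from the responses.

Results that allow a search over trees rely on other penalties. Ročková and van der Pas (2020) controlled the size of Bayesian trees up to a constant factor. Kim and Ročková (2023) proved exact selection of one-dimensional dyadic trees with prior split probability $n^{-c}$, $c>5/2$. For change points on a line, Yao (1988) proved consistency with twice the penalty of WHL, and Verzelen et al. (2020) identified a near-minimal multiscale penalty. The penalty of WHL is too weak for an unrestricted search, even in a forest of two trees (Section 5). A guarantee for adaptively grown trees must therefore use honesty.

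We prove such a guarantee in every fixed dimension. It allows forests larger than any power of $\log n$, and the permitted size cannot be increased. We also give the sharp size for trees chosen without the responses.

Sections 2 and 3 define the fiducial probabilities and the forests. Section 4 states the results, and Section 5 shows by example why the conditions are needed. Section 6 concludes. All proofs of the theorems are in the appendix.

## 2 Generalized Fiducial Inference

A generalized fiducial distribution transfers the randomness of the errors to the parameters by inverting the data generating equation (Hannig et al., 2016). To compare models of different dimensions, a penalty is included (Hannig and Lee, 2009).

Let $T$ be a tree with $l(T)$ leaves. Let $\mathrm{SSE}_T$ be the residual sum of squares when its leaf means are fitted to all $n$ observations. For a set $\mathcal T$ of trees, WHL derived

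$$R(T)=\frac{\Gamma\big(\frac{n-l(T)-1}{2}\big)\,n^{-l(T)/2}}{\mathrm{SSE}_T^{(n-l(T))/2-1}\,\pi^{(n-l(T))/2}},\qquad r(T)=\frac{R(T)}{\sum_{T'\in\mathcal T}R(T')}.\tag{1}$$

We study (1) without modification.

## 3 Methodology

### 3.1 Regression Trees

A tree partitions the feature space into boxes by recursive axis-parallel cuts. Fix $\rho\in(0,1)$; WHL use $\rho=1/4$. Every candidate tree has at most $\rho n$ leaves, each containing an observation.

Write $\mu_i=f(X_i)$, let $H_T$ be the projection that averages within leaves, and put $\Delta_T=\|\mu-H_T\mu\|^2$. We call $T$ *true* if $\Delta_T=0$, which is the property used in the proof of WHL. Let $l_0$ be the least number of leaves of a true tree in $\mathcal T$. Let $\mathcal T_{l_0}$ be the set of true trees in $\mathcal T$ with $l_0$ leaves.

### 3.2 Honest Forests

Let $S_1,\dots,S_N$ be independent uniform subsets of $\{1,\dots,n\}$ of size $\lfloor\rho n\rfloor$, drawn independently of the data. A forest $T_1,\dots,T_N$ is *honest* if each $T_j$ is a measurable function of the design, $S_j$, the responses $(Y_i)_{i\in S_j}$, and independent auxiliary randomness. The function is otherwise arbitrary and may depend on $j$ and $n$.

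We take $\mathcal T=\{T_1,\dots,T_N\}$, where trees that induce the same partition of the sample are counted once.

## 4 Asymptotic Properties

We use the following conditions.

B1) The dimension $p$ is fixed, and the $X_i$ are iid on $[0,1]^p$ with a density bounded away from zero and infinity.

B2) The function $f$ is fixed and is constant on the leaves of some tree. The least number of leaves of such a tree is $l_*$.

B3) The forest contains a nearly true tree of this size: $\min\{\Delta_T:T\in\mathcal T,\ l(T)=l_*\}=O_p(1)$, with $\min\emptyset=\infty$.

**Theorem 4.1.** *Assume B1–B3. Let the forest be honest, with*

$$\log N=o\big((\log n)^{1/4}\big).\tag{2}$$

*(a) For every sequence $D_n\to\infty$,*

$$\sum_{T\in\mathcal T:\ l(T)=l_*,\ \Delta_T\le D_n}r(T)\to_p1 .$$

*(b) Suppose that, with probability tending to one, $\mathcal T$ contains a true tree with $l_*$ leaves. Then $\sum_{T\in\mathcal T_{l_0}}r(T)\to_p1$ if and only if*

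$$\min\{\Delta_T:T\in\mathcal T,\ l(T)=l_*,\ \Delta_T>0\}\to_p\infty .$$

Part (a) needs no separation condition. This matters for continuous predictors, since a tree that misplaces a single observation has bounded $\Delta_T$ and violates the condition of WHL. In part (b), any rate of divergence suffices, and only trees with exactly $l_*$ leaves are constrained.

**Theorem 4.2.** *Assume B1 and B2, and suppose that (2) fails. There is an honest forest, containing a true tree with $l_*$ leaves and consisting of true trees with at most $l_*+2$ leaves, for which $\sum_{T\in\mathcal T_{l_0}}r(T)$ does not tend to one in probability. If $\log N/(\log n)^{1/4}\to\infty$, this sum tends to zero in probability.*

The intuition for the exponent $1/4$ is as follows. Two extra cuts isolate a run of consecutive observations at the price of a factor $1/n$. Some tree sees the whole run if its length is at most a small multiple of $\log N$. For each length, the $i$th most extreme run has relative weight about $1/(i\sqrt{\log n})$. Summing over the available lengths and ranks gives $(\log N)^2/\sqrt{\log n}$.

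The last result concerns fixed trees. By conditioning, it also covers trees independent of the errors. It does not use B1–B3.

**Theorem 4.3.** *Let the design, $p$, $\mu$ and $\mathcal T$ be nonrandom and depend arbitrarily on $n$. Suppose that $\mathcal T$ contains a true tree and that $l_0$ is fixed. Suppose also that $\Delta_T/\log n\to\infty$ uniformly over the false trees in $\mathcal T$ with at most $l_0$ leaves. If*

$$|\mathcal T|=o\big(\sqrt n/(\log n)^{l_0/2}\big),$$

*then $\sum_{T\in\mathcal T_{l_0}}r(T)\to_p1$. For every $l_0$, the assertion is false with $O$ in place of $o$.*

## 5 Examples

The examples take $f=0$ and $\sigma=1$. The first two take $p=1$ and use Lemma A.1(a).

*Honesty is needed.* The largest standardized sum over intervals of $n$ iid standard normals equals

$$\sqrt{2\log n}+\frac{\frac12\log\log n+O_p(1)}{\sqrt{2\log n}}$$

(Siegmund and Venkatraman, 1995; Kabluchko, 2007, Theorem 1.3). A tree that sees every response can isolate this interval with at most two cuts. It then outweighs the one-leaf tree by a factor of order at least $\sqrt{\log n}$.

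*A true tree of arbitrary size cannot replace B3.* Let $T_1$ have one cut, at $1/2$. Let $T_2$ isolate the observation in $S_2$ with the largest $|Y_i|$. With probability tending to one, $\mathcal T_{l_0}=\{T_1\}$, yet $R(T_2)/R(T_1)\ge n^{1/2-o_p(1)}$. This honest forest satisfies all six conditions of WHL. Their theorem therefore needs an additional assumption when trees depend on the responses.

*Some bound on $l_0$ is needed for fixed trees.* On an $m\times m$ lattice with $n=m^2$, let $T_1$ split the rows into $m-1$ groups and let $T_2$ split the columns into $m$ groups. Then $(\mathrm{SSE}_{T_1}-\mathrm{SSE}_{T_2})/\sqrt m$ converges to $N(0,4)$. By (1), $T_2$ receives almost all the mass with probability tending to $1/2$.

## 6 Conclusion

For honest forests with arbitrary growing rules, $\log N=o((\log n)^{1/4})$ is the exact condition for fiducial selection of minimal trees. Theorem 4.2 uses a rule designed to overfit, so a particular algorithm such as CART may tolerate larger forests. Growing dimension for adaptive trees, and the coverage of fiducial intervals, are not addressed here.

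## Appendix A: Technical Details

Sections A.1–A.5 prove Theorem 4.1. They borrow two ideas from multiscale testing. One is a bound on Gaussian sums that depends on the scale (Dümbgen and Spokoiny, 2001). The other is the approximation of boxes at a resolution proportional to their sides (Arias-Castro et al., 2005; for trees, Wager and Walther, 2015).

### A.1 Notation

Put $\lambda=\log n$ and $h=\max(\log N,\lambda^{1/5})$, so that $N\le e^h$ and $h=o(\lambda^{1/4})$. Positive constants $c,C$ may change from line to line, and $n$ is large. We write whp for "with probability tending to one". Responses are measured in units of $\sigma$. This changes relative weights by factors $\sigma^{l(T)}$, which Lemma A.1 absorbs.

A cut $v$ has a direction and a threshold $t_v$. Its *node* is the box that it divides. In each candidate tree, working down from the root, move every threshold to the largest coordinate of an observation in the lower child. The sample partition is unchanged.

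Fix a tree $T_*$ representing $f$ with $l_*$ leaves. In each direction, its thresholds together with $0$ and $1$ are the *grid values*. They divide the cube into cells on which $f$ is constant. A *piece* of $T$ is an intersection, of positive volume, of a leaf with a cell. A tree with $l$ leaves has at most $Cl$ pieces.

We identify a box $B$ with the indices of its observations, so $|B|$ is their number. Put $Z_B=|B|^{-1/2}\sum_{i\in B}\epsilon_i$ and $Z_\emptyset=0$. For a leaf $A$ and a tree with $l$ leaves, define

$$G_A=\sup_a\exp\sum_{i\in A}\Big\{(a-\mu_i)\epsilon_i-\tfrac12(a-\mu_i)^2\Big\},\qquad W(T)=n^{-(l-l_*)/2}\prod_AG_A .$$

Then $\prod_AG_A=\exp\{(\|\epsilon\|^2-\mathrm{SSE}_T)/2\}$. For a fixed set $A$,

$$G_A=e^{Z_A^2/2}\Lambda_A,\qquad \log\Lambda_A\sim N(-\Delta_A/2,\Delta_A),\tag{3}$$

where $\Lambda_A$ is independent of $Z_A$ and $\Delta_A=\sum_{i\in A}(\mu_i-\bar\mu_A)^2$.

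For a leaf $A$ of $T_j$, let $\chi_A=\sum_PZ^2_{P\setminus S_j}$, the sum being over its pieces. The following hold whp.

- (E1) $cn\operatorname{vol}(B)-C\lambda\le|B|\le Cn\operatorname{vol}(B)+C\lambda$ for all boxes $B$.
- (E2) $Z_B^2\le C\lambda$ and $Z_{B\cap S_j}^2\le C\lambda$ for all boxes $B$ and all $j$.
- (E3) For every $j$, $\sum_A\chi_A\le C(l(T_j)+h)$. If $l(T_j)\le\lambda$, then also $\max_A\chi_A\le Ch$.

For (E1), apply Chernoff bounds to boxes with corners in $n^{-1}\mathbb Z^p$ and bracket the others. For (E2), boxes cut out at most $n^{2p}$ nonempty sets. For (E3), honesty makes the nonzero $Z_{P\setminus S_j}$ independent standard normals, given the inputs of $T_j$. Chi-square tail bounds and $N\lambda\le e^{2h}$ then suffice.

Expectations below are conditional on a design satisfying (E1). For a subsample $S$ and numbers $0\le a_i\le b_i$,

$$E\prod_{i\in S}b_i\prod_{i\notin S}a_i\le\prod_i\{\rho b_i+(1-\rho)a_i\}.\tag{4}$$

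To see this, expand $\prod_i\{a_i+(b_i-a_i)1_{i\in S}\}$ and use $\mathbb P(I\subset S)\le\rho^{|I|}$. Also, if $g$ is constant on each piece of a leaf $A$ of $T_j$, completing squares gives

$$\sum_{i\in A\setminus S_j}(g_i\epsilon_i-g_i^2/4)\le\chi_A.\tag{5}$$

### A.2 The Fiducial Weights

Call a tree with $l$ leaves *regular* if $l\le n^{3/4}$ and $\Delta_T\le C_0l\lambda$, where $C_0$ is a large constant.

**Lemma A.1.** *There is a random $R_0>0$ with the following properties.*

*(a) Whp, $C^{-l}W(T)\le R(T)/R_0\le C^lW(T)$ for all regular trees.*

*(b) The sum of $R(T)/R_0$ over the other trees in $\mathcal T$ is $o_p(1)$.*

*Proof.* Let $Q=\|\epsilon\|^2=n+O_p(\sqrt n)$ and $R_0=n^{-l_*/2}\Gamma(\frac{n-1}2)Q^{1-n/2}\pi^{-n/2}$. Stirling's formula gives, for $l\le\rho n$,

$$R(T)/R_0=e^{O(l)}n^{-(l-l_*)/2}(Q/\mathrm{SSE}_T)^{(n-l-2)/2}.$$

Here $Q-\mathrm{SSE}_T=\|H_T\epsilon\|^2-2\langle\mu-H_T\mu,\epsilon\rangle-\Delta_T$. Since $\mu-H_T\mu$ is constant on pieces, the first part of (E2) yields

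$$\|H_T\epsilon\|^2\le Cl\lambda,\qquad\langle\mu-H_T\mu,\epsilon\rangle^2\le Cl\lambda\Delta_T.\tag{6}$$

For regular trees, $|Q-\mathrm{SSE}_T|\le Cl\lambda$. Hence

$$(n-l-2)\log(Q/\mathrm{SSE}_T)=(Q-\mathrm{SSE}_T)(1+O(n^{-1/5})),$$

which proves (a) without any condition on $N$.

If $l\le n^{3/4}$ and $\Delta_T>C_0l\lambda$, then $\mathrm{SSE}_T\ge Q+C_0l\lambda/2$. For large $C_0$ this gives $R(T)/R_0\le n^{-2}$, so these trees contribute at most $Nn^{-2}$.

Now fix a tree with $l>n^{3/4}$. Project out an $(l+1)$-dimensional space containing $\mu$ and the leaf indicators. This shows that $\mathrm{SSE}_T/Q$ is at least a $\mathrm{Beta}(\frac{n-l-1}2,\frac{l+1}2)$ variable. Therefore

$$E(Q/\mathrm{SSE}_T)^{(n-l-2)/2}\le\frac{\Gamma(1/2)\Gamma(n/2)}{\Gamma(\frac{n-l-1}2)\Gamma(\frac l2+1)}\le\sqrt n\,(Cn/l)^{l/2}.$$

A tree is determined by its shape, directions and leaf counts, so at most $(Cn/l)^l$ trees have $l$ leaves. By Markov's inequality, all trees with $l>n^{3/4}$ together contribute $O_p\big(n^C\sum_{l>n^{3/4}}(Cn^{-1/8})^l\big)=o_p(1)$. ∎

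### A.3 The Effect of Honesty

A leaf is *small* if it contains at most $\lambda$ observations. For suitable constants $C_1$ and $c_1\le1/2$, put

$$\gamma_k=n\lambda^{C_1}\min(1,e^{C_1h-c_1k}),\qquad\bar G_A=\min(G_A,\gamma_{|A|}).$$

**Lemma A.2.** *(a) Whp, every small leaf of every $T_j$ satisfies $G_A\le e^{\chi_A}\bar G_A$. If $l(T_j)\le\lambda$, it satisfies $G_A=\bar G_A$.*

*(b) Let $1/h\le\kappa\le1$. For a fixed set $A$ of size $k\le\lambda$, we have $E\bar G_A^{1+\kappa}\le n^\kappa\omega_k$, where*

$$\sum_{k\le\lambda}\omega_k\le\frac{C\lambda^{C_1\kappa}h}{\kappa\sqrt\lambda}.\tag{7}$$

*Proof.* (a) A box with at most $\lambda$ observations has volume at most $C\lambda/n$. It lies in a box of volume between $1/n$ and $C\lambda/n$ whose sides are unions of two adjacent dyadic intervals of equal length. There are at most $n\lambda^C$ such boxes, each holding at most $C\lambda$ observations. Hence there are at most $n\lambda^C$ possible small leaves.

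By (E2), the maximizer in $G_A$ is $O(\sqrt\lambda)$. Rounding it to $\lambda^{-1/2}\mathbb Z$ loses at most a factor $e$. It is thus enough to bound

$$V=\exp\sum_{i\in A}(g_i\epsilon_i-g_i^2/2),\qquad g_i=a-\mu_i,$$

for $n\lambda^C$ fixed pairs $(A,a)$. Since $EV=1$, whp all these variables are at most $n\lambda^C$. By the Gaussian tail bound, whp those with $\|g\|^2\le\lambda/100$ are at most $\sqrt n$.

For the other pairs, $\|g\|^2\ge k/100$, where $k=|A|$. The $g_i$ differ from each other by bounded amounts, so $\sum_i\min(g_i^2,1)\ge ck$. If $A$ is a leaf of $T_j$, then (5) gives $V\le e^{\chi_A}V_j$, where

$$V_j=\exp\Big\{\sum_{A\cap S_j}(g_i\epsilon_i-g_i^2/2)-\sum_{A\setminus S_j}g_i^2/4\Big\}.$$

By (4), $EV_j\le\prod_{i\in A}\{\rho+(1-\rho)e^{-g_i^2/4}\}\le e^{-c_1k}$. So whp $V_j\le n\lambda^Ce^{h-c_1k}$ for all $(A,a,j)$. Together with (E3), these bounds prove (a) for large $C_1$.

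(b) For all $y>0$, $\mathbb P(e^{Z_A^2/2}>y)\le1/y$. For $y>1$, this probability is also at most $1/(y\sqrt{\log y})$. Under the law tilted by $\Lambda_A$, the variable $\log\Lambda_A$ is $N(\Delta_A/2,\Delta_A)$, with absolute mean at most $Ck$.

Condition on $\Lambda_A$ in (3). This gives $\mathbb P(G_A>x)\le1/x$ for all $x>0$. Splitting at $\Lambda_A=\sqrt x$ also gives

$$\mathbb P(G_A>x)\le Cx^{-1}(\lambda^{-1/2}+k/\lambda),\qquad x\ge n^{1/4}.$$

Integrate against $(1+\kappa)x^\kappa$ up to $\gamma_k$. Since $\gamma_k\ge\sqrt n$ and $n^{-\kappa/4}\le1/\lambda$, we may take

$$\omega_k=C\kappa^{-1}(\gamma_k/n)^\kappa(\lambda^{-1/2}+k/\lambda).$$

Summing over $k$ and using $1/\kappa\le h\le\sqrt\lambda$ proves (7). ∎

By (E2), the mean response in a leaf that is not small differs from each value of $f$ by at most a constant $C_2$. By (5), such a leaf of $T_j$ satisfies

$$\log G_A\le\chi_A+\sum_{P\subset A}\psi_P(S_j),\tag{8}$$

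where the sum is over its pieces and

$$\psi_P(S)=\sup_{|g|\le C_2}\Big\{g\sum_{i\in P\cap S}\epsilon_i-\frac{g^2}4\big(|P|+|P\cap S|\big)\Big\}.$$

**Lemma A.3.** *For every sufficiently small constant $\kappa>0$ and all fixed disjoint sets $P_1,\dots,P_m$,*

$$E\exp\Big\{(1+\kappa)\sum_{i=1}^m\psi_{P_i}(S)\Big\}\le C^m.$$

*Proof.* Given $S$, the terms are independent. Write $k=|P|$, $s=|P\cap S|$ and $\rho'=(1+\rho)/2$.

If $s\le\rho'k$, then $\psi_P\le\theta Z_{P\cap S}^2/2$ with $\theta=2\rho'/(1+\rho')<1$. The conditional moment is then bounded. For any $s$, restricting $g$ to a net of mesh $k^{-1/2}$ containing $\pm C_2$ lowers $\psi_P$ by at most one. The conditional moment is therefore at most $C\sqrt k\,e^{C\kappa k}$.

In both cases it is at most $C\{1+\sqrt k\,e^{C\kappa k}e^{t(s-\rho'k)}\}$ for any $t>0$. Choose $t$ so that $(1-\rho+\rho e^t)e^{-t\rho'}=e^{-c}<1$. Expand the product over the sets and apply (4). Each set contributes at most $C\{1+\sqrt k\,e^{(C\kappa-c)k}\}$, which is bounded for small $\kappa$. ∎

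### A.4 The Geometry of Regular Trees

Put $\delta_0=\lambda^{p+2}/n$. For a tree with $l$ leaves, let $w$ be the smallest grid spacing divided by $l$.

**Lemma A.4.** *A regular tree with $l\le\lambda$ has $l_*-1$ distinct cuts, called pinned cuts, with the following properties.*

*(i) Each pinned cut $v$ has an interior grid value $\tau_v$ with $|t_v-\tau_v|<\delta_0$.*

*(ii) Its node contains a box $F_v\times(\tau_v-\delta_0,\tau_v+\delta_0)$, with $f$ constant and different on the two sides of $\tau_v$. The sides of $F_v$ are open intervals of length at least $w$ containing no grid value.*

*(iii) Two pinned cuts with the same direction and grid value are never on one root-to-leaf path.*

*Proof.* We first show that, in any exact tree for $f$, the function jumps across at least $l_*-1$ cuts. Let $m(B)$ be the least number of cuts needed to represent $f$ on a box $B$. If the cut $x_d=t$ divides $B$ into a lower part $B_1$ and an upper part $B_2$, then $m(B)\le1+m(B_1)+m(B_2)$. By induction, it is enough to remove the term $1$ when $f$ does not jump across this cut.

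Take optimal trees on $B_1$ and $B_2$. Let $t'$ be the largest lower endpoint in direction $d$ among the leaves of $B_1$ touching the cut. The tree on $B_2$, stretched down to $t'$, still represents $f$. If $t'$ is the lower endpoint of $B$, we are done. Otherwise cut $B$ at $t'$. One cut of the tree on $B_1$ becomes redundant, so $m(B)\le m(B_1)+m(B_2)$.

Now consider the regular tree. Its thresholds and the grid values divide each axis into intervals. Call such an interval long if its length is at least $w$. Every grid interval contains a long interval. By (E1), a product of long intervals holds far more than $\lambda^2$ observations. Since $\Delta_T\le C_0\lambda^2$, two such products in the same leaf have the same value of $f$.

Delete the other intervals and close the gaps. Keep only the cuts whose two children both survive. The result is an exact tree for a copy of $f$ under increasing changes of the coordinates. So $f$ jumps across at least $l_*-1$ kept cuts.

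For each such cut $z$, there are products $F\times I$ and $F\times I'$ of long intervals in its two children, with $I,I'$ consecutive and with different values of $f$. The closed gap between $I$ and $I'$ contains $t_z$ and exactly one grid value $\tau$. The box $F\times(\tau-\delta_0,\tau+\delta_0)$ lies in the node of $z$. Each of its halves holds at least $c\lambda^3$ observations, so the box does not lie in one leaf. Let $v$ be the cut at the deepest node containing it. No threshold passes through a side of $F$, so $v$ satisfies (i) and (ii).

Two cuts $z$ with the same direction and the same $\tau$ have thresholds in the same gap. Neither descends from the other, since the descendant would have a deleted child. Their subtrees are therefore disjoint. This proves (iii) and shows that the cuts $v$ are distinct. ∎

Fix a choice of pinned cuts for each such tree. When $l>\lambda$, no cut is declared pinned. A *border point* is an observation within $\delta_0$ of an interior grid hyperplane. By (E1), there are at most $\lambda^C$ border points.

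**Pairs of cuts.** Consider all leaves and pieces $B$ of a regular tree. Each face of $B$ lies on an ancestor cut or a grid hyperplane, called a *wall* of $B$. Let $s_d(B)$ be the side lengths. Put $\tilde s_d(B)=\max(s_d(B),\theta_B)$, where $\theta_B\ge0$ is the least value for which $\prod_d\tilde s_d(B)\ge1/n$.

Order the pairs $(B,d)$ by $\tilde s_d(B)$, with a fixed rule for ties. For a cut $v$ in direction $d$, let $B_v$ be the first box in this order having $v$ as a wall. Put $\delta_v=\tilde s_d(B_v)\in[1/n,1]$, and let $\pi(v)$ be the opposite wall of $B_v$. Then

$$|t_v-t_{\pi(v)}|\le\delta_v,\qquad\text{and}\qquad\delta_{\pi(v)}\le\delta_v\ \text{ if }\pi(v)\text{ is a cut}.\tag{9}$$

The position of $B_v$ in the order cannot increase along $\pi$. Hence every cycle of $\pi$ consists of two cuts sharing the same $B_v$.

A cycle with no pinned cut is called a *pair*. One of its cuts, the *opening* cut, is an ancestor of the other, the *closing* cut. The child of the closing cut lying between the two is the *strip* of the pair. A cut that is neither pinned nor in a pair is *idle*.

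Let $\beta=1/(20p)$ and $\zeta=n^{-\beta}/l\ge n^{-4/5}$. List the pairs in an order determined by the shape of the tree. A pair is *good* if $\delta_v\le n^{\beta-1}$ and, in its direction, its opening threshold is more than $\zeta$ from each of the following:

- every grid value;
- the coordinate of every border point;
- the opening threshold of every earlier good pair.

The other pairs are *bad*.

For a good pair, $\theta_{B_v}\le n^{\beta-1}$. The other values $\tilde s_d(B_v)$ have product at least $n^{-\beta}$, so each exceeds $\theta_{B_v}$ and is an actual side length. Thus both cuts of a good pair have $(p-1)$-dimensional area at least $n^{-\beta}$.

**Lemma A.5.** *Let $J$ be the number of idle cuts plus the number of bad pairs.*

*(a) If $l\le\lambda$ and $J=0$, every strip is a leaf, and every other leaf has all sides at least $\zeta/2$.*

*(b) At most $C_3J$ small leaves are not strips of good pairs.*

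*Proof.* (a) A cut inside a strip and parallel to it would be within $n^{\beta-1}$ of the opening cut. A perpendicular cut would have area at most $n^{\beta-1}$. Neither is possible for a pinned cut or a cut of another good pair. So strips are leaves. The bound on the sides follows from goodness and Lemma A.4(iii).

(b) Consider a small leaf, other than the strip, whose parent belongs to a good pair. By (E1) and the bound on the area, its thickness is at most $n^{2\beta-1}=o(\zeta)$. Its opposite wall must therefore be an idle cut or belong to a bad pair. Each such cut is this close to at most one good pair, so there are at most $CJ$ such leaves.

At most $4J$ leaves have a parent that is idle or in a bad pair. At most $2l_*$ leaves have a pinned parent, and by (a) none of these is small when $J=0$. ∎

### A.5 Proof of Theorem 4.1

Call a regular tree *simple* if $l\le\lambda$, $J=0$, and all its strips are small leaves. By Lemma A.1, only regular trees need to be considered.

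**Case 1: regular trees that are not simple.**

We group these trees into classes that depend only on the design, and bound the weights one class at a time.

Let $M$ be a large constant. Call a good pair *thin* if its strip is a small leaf and $\delta_v\le\lambda^M/n$. Call a leaf or piece *light* if it holds at most $\lambda^3$ observations. The *type* of a tree records:

- its shape, its directions, and the grid interval of each threshold;
- which of its leaves and pieces is $B_v$, for each cut $v$;
- the labels pinned, good, thin, small and light.

There are $O(l)$ incidences between boxes and walls, so there are at most $C^l$ types. A *class* is specified by a type and the following three records.

1. For each cut, record the dyadic interval $I_v\ni t_v$ with length in $[\delta_v,2\delta_v)$. The *envelope* of a box is the union of its positions as its walls range over these intervals. Its sides are at most $5\tilde s_d(B)$. By (E1), the envelope of a light box holds at most $C\lambda^3$ observations.

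2. For each thin pair, record the exact opening threshold and the number $k$ of observations in the strip.

3. For every other cut, record $t_v$ to within $\lambda^{-2}$ times the length of $I_v$. Also record its rank among the observations in the envelopes of the light boxes having $v$ as a wall.

If $v$ is a wall of $j_v$ boxes, its third record has at most $j_v\lambda^C$ values. Moreover $\prod_vj_v\le\exp(\sum_vj_v)\le C^l$.

*Comparison within a class.* For each thin pair, slide the closing cut toward the opening cut until it meets an observation of the strip, keeping that observation in the strip. No leaf or piece changes as a set of observations.

The records determine these new thresholds, by induction on depth. Indeed, for every point of the strip's envelope, they determine whether it satisfies the constraints from the strip's other walls. The strip consists of the $k$ such points nearest to the opening cut, and this fixes the closing cut. It follows that the records determine the observations in every light box.

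Next let $P$ and $P'$ be corresponding pieces, not light, of two trees in one class. Then $\tilde s_d(P)=s_d(P)$, and after sliding their walls differ by at most $2\lambda^{-2}s_d(P)$. Their symmetric difference is a union of boundedly many disjoint boxes. By (E1), $|P\triangle P'|\le C|P|/\lambda^2$. By (E2), the maximizer in $\psi_P(S_j)$ has $|g|\le C\sqrt{\lambda/|P|}$. Using the same $g$ for $P'$ gives

$$\psi_P(S_j)-\psi_{P'}(S_j)\le C|g|\sqrt{\lambda|P\triangle P'|}+g^2|P\triangle P'|\le C.$$

Choose a representative of each class $\mathcal C$, and define

$$U_{\mathcal C}(S)=n^{-(l-l_*)/2}\prod_{A\text{ small}}\bar G_A\prod_Pe^{\psi_P(S)},$$

where $P$ runs over the pieces of its remaining leaves. Lemmas A.1 and A.2, (8) and (E3) show that whp

$$R(T_j)/R_0\le e^{C(l+h)}U_{\mathcal C}(S_j)\quad\text{whenever }T_j\in\mathcal C.\tag{10}$$

Let $q=1+\kappa$, where $\kappa$ is a small constant with $C_1\kappa<1/20$. Lemmas A.2 and A.3 and the independence of disjoint sets of errors give

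$$EU_{\mathcal C}(S_j)^q\le C^ln^{-q(l-l_*)/2}\prod_{A\text{ small}}n^\kappa\omega_{|A|},\qquad\sum_k\omega_k\le\lambda^{-1/5}.\tag{11}$$

*Counting classes.* Fix a type, and choose the intervals of the pairs in their listed order. A pair whose intervals have length $\delta$ has $O(1/\delta)$ choices. Summing over dyadic $\delta$ gives $O(n)$ choices in general, and $O(n\lambda^{-M})$ if $\delta_v>\lambda^M/n$.

A bad pair either has $\delta_v>n^{\beta-1}$ or lies within $2\zeta$ of one of $l+\lambda^C$ known positions. In both cases it has at most $n^{1-\beta}\lambda^C$ choices. A thin pair has $O(n\log\lambda)$ choices for its opening threshold and intervals together, for each value of $k$.

A pinned threshold is the coordinate of a border point, so its interval has at most $\lambda^C$ choices. By (9), the interval of an idle cut has $O(\lambda)$ choices once $\pi(v)$ has been located. Following $\pi$ always leads to a pair, a pinned cut or a grid hyperplane, so all cuts have been counted.

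Now sum (11) over the classes of the type. Assign $n^{-q/2}$ to each unpinned cut, and include the third record. Apart from $C^l$, the sum is at most the product of the following factors, in which the exponents $C$ do not depend on $M$.

| Component | Factor |
|---|---|
| Pinned cut | $\lambda^C$ |
| Idle cut | $\lambda^Cn^{-1/2}$ |
| Bad pair | $\lambda^Cn^{-\beta}$ |
| Good pair whose strip is not a small leaf | $\lambda^Cn^{-\kappa}$ |
| Good pair, not thin, whose strip is a small leaf | $\lambda^{C-M}$ |
| Thin pair | $O(\lambda^{-1/5}\log\lambda)$ |
| Small leaf that is not the strip of a good pair | $n^\kappa$ |

When $l>\lambda$, there is one further factor $n^{q(l_*-1)/2}$.

By Lemma A.5, the last row contributes at most $n^{C_3\kappa J}$. Take $\kappa\le\beta/(2C_3+2)$, and absorb this contribution into the idle cuts and bad pairs. For large $M$, every pair and every idle cut now contributes at most $\lambda^{-1/6}$. There are at least $(l-l_*)/2$ of them. If $l\le\lambda$ and the tree is not simple, one of them contributes at most $n^{-\kappa/2}$. Hence

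$$\sum_{j,\mathcal C}E\big(e^{C(l+h)}U_{\mathcal C}(S_j)\big)^q\le e^{Ch}\Big\{\lambda^Cn^{-\kappa/2}\sum_{l\le\lambda}(C\lambda^{-1/12})^l+n^C\sum_{l>\lambda}(C\lambda^{-1/12})^l\Big\}\le n^{-\kappa/3}.$$

By (10) and Markov's inequality, whp every forest tree in Case 1 has $R(T)/R_0\le n^{-\kappa/8}$. Their total is at most $Nn^{-\kappa/8}\to0$.

**Case 2: simple trees.**

A simple tree with $b$ pairs has $l=l_*+2b$ leaves. Its $b$ strips contain no border point. Call its other leaves *large*.

For a large leaf $A$, move each pinned wall to its grid value to obtain a box $A^\circ$. By goodness, every cell meeting $A^\circ$ in positive volume shares with $A$ a box with sides at least $\zeta/3$. That box holds at least $n^{9/10}$ observations. Since $\Delta_T\le C_0\lambda^2$, the function $f$ has a single value $f_A$ on $A^\circ$.

Put $g_i=f_A-\mu_i$ on each large leaf and $g_i=0$ on the strips. Put $L=\langle g,\epsilon\rangle-\|g\|^2/2$. Direct expansion gives

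$$\sum_{A\text{ large}}\log G_A=L+\frac12\sum_{A\text{ large}}\Big(Z_A-|A|^{-1/2}\sum_{i\in A}g_i\Big)^2.$$

The vector $g$ is bounded and is supported on border points. By (E2), therefore,

$$L\le\sum_{A\text{ large}}\log G_A\le L+1+\frac12\sum_{A\text{ large}}Z_A^2.\tag{12}$$

Fix $\varepsilon>0$. From now on, constants may depend on $\varepsilon$. Let $D_d(x)$ be the distance from $x$ to the grid in direction $d$. With probability at least $1-\varepsilon$, the following hold.

- (F1) $Z_B^2\le C\log(en/|B|)$ for all nonempty boxes $B$.
- (F2) $\sum_{i,d}D_d(X_{id})^{-1/2}\le Cn$.
- (F3) For each integer $u\ge1$, at most $Cu$ observations lie within $u/n$ of an interior grid hyperplane.
- (F4) For all integers $l\ge1$ and $u\ge0$, a box $F\times I$ in the cube holds at least $cu/l^{p-1}-Cl$ observations whenever $F$ has sides at least $w/3$ and $I$ has length $u/n$ and ends at a grid value.

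Statement (F2) follows from Markov's inequality, and (F3) from Chernoff bounds. In (F4), $F$ contains one of $O(l^{p-1})$ lattice cubes of side $w/6$. Sum the Chernoff bounds $e^{-cu/l^{p-1}}$ over these cubes, over $u\ge Cl^p$, and over $l$. For smaller $u$ the statement is trivial.

For (F1), we use the theorem of Haussler (1995): a set system of VC dimension $\nu$ on $n$ points has a Hamming $xn$-net of size at most $e(\nu+1)(2e/x)^\nu$. Boxes have $\nu\le2p$. For boxes with between $m$ and $2m$ observations, $E(Z_B-Z_{B'})^2\le|B\triangle B'|/m$. Dudley's entropy bound thus gives $E\sup|Z_B|\le C\sqrt{\log(en/m)}$ over these boxes. Gaussian concentration and a sum over dyadic $m$ prove (F1).

*The pinned cuts.* Let $u$ be the least positive integer such that $|t_v-\tau_v|\le u/n$ for all pinned cuts. For each pinned cut, let $E_v$ be the part of its node between $t_v$ and $\tau_v$.

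Reflect $X_i$ in the grid hyperplane at $\tau_v$ for every $v$ with $X_i\in E_v$, and call the result $X_i'$. By goodness and Lemma A.4(iii), each such $v$ is a wall of the leaf $A$ containing $X_i$. So $X_i'\in A^\circ$ when $A$ is large, and $g_i=f(X_i')-f(X_i)$ for all $i$.

Thus $g$ is determined by the directions of the pinned cuts and the observations in the $l_*-1$ boxes $E_v$. By (F3), there are at most $(2u)^C$ possible vectors $g$ for each $u$, whatever the value of $l$. Since $E\exp\{\pm\langle g,\epsilon\rangle/2-\|g\|^2/8\}=1$, a union bound shows that, outside a further event of probability $\varepsilon$, all simple trees satisfy

$$|\langle g,\epsilon\rangle|\le\|g\|^2/4+C\log(2u).\tag{13}$$

At every observation of $E_v$ lying over the coordinatewise middle third of $F_v$, we have $|g_i|\ge c$. By (F3) and (F4),

$$cu/l^{p-1}-Cl\le\|g\|^2\le Cu.\tag{14}$$

It follows that

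$$e^L\le C^lu^C\exp(-cu/l^{p-1}).\tag{15}$$

For a given type and a given $u$, the pinned thresholds have at most $(2u)^C$ values. For $1\le q\le2$, the $q$th power of the right side of (15) therefore sums to at most $C^l$ over all pinned thresholds.

*The pairs.* Now take $\kappa=1/h$, $q=1+\kappa$ and $\eta=1/(8l_*)$. For a fixed large leaf, direct integration gives

$$E\big[e^{qZ_A^2/2};\,Z_A^2\le C\log(en/|A|)\big]\le C\sqrt{\log(en/|A|)}\,(en/|A|)^{C/h}\le C(n/|A|)^\eta.\tag{16}$$

Suppose that $b\ge1$. Let $m_v$ be the number of observations in the smaller child of $v$. Let $D_v$ be the distance from $t_v$ to the grid.

From a large leaf $A$, ascend to the first cut that is not a closing cut. The child of that cut containing $A$ consists of $A$ and some strips, so it has at most $2|A|$ observations. Distinct large leaves give distinct children. Hence

$$\prod_{A\text{ large}}\frac n{|A|}\le2^l\prod_{v\text{ opening or pinned}}(n/m_v)^2.$$

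A pinned cut has area at least $w^{p-1}$. Each of its children has thickness at least $c\min_zD_z$, where $z$ runs over the opening cuts. By (E1), a pinned cut therefore has $n/m_v\le Cl^{p-1}\prod_zD_z^{-1}$. Consequently

$$\prod_{A\text{ large}}(n/|A|)^\eta\le C^l\prod_{v\text{ opening}}(n/m_v)^{1/4}D_v^{-1/4}.\tag{17}$$

Fix the type, the pinned thresholds and the strip sizes, and sum (17) over the opening thresholds. A closing threshold is determined by its ancestors and the size of its strip. Given the ancestors of an opening cut, the Cauchy–Schwarz inequality and (F2) give

$$\sum_{t_v}(n/m_v)^{1/4}D_v^{-1/4}\le\Big(2\sum_{m\le n}\sqrt{n/m}\Big)^{1/2}(Cn)^{1/2}\le Cn.$$

So the sum of (17) is at most $C^ln^b$.

Let $\mathcal E$ be the intersection of the events used so far. Its probability is at least $1-2\varepsilon-o(1)$. On $\mathcal E$, every strip of a simple forest tree has $G_A=\bar G_A$. Bound its large leaves by (12) and (15), with the truncation (F1). Then enlarge the sum from the forest to all simple trees. This step uses the fact that partitions are counted once. By (7), (16) and (17),

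$$E\Big[1_{\mathcal E}\sum_{T\in\mathcal T\text{ simple},\ b\ge1}(R(T)/R_0)^q\Big]\le\sum_{b\ge1}C^bn^{-qb}n^b\Big(n^\kappa\sum_k\omega_k\Big)^b\le\sum_{b\ge1}\Big(\frac{Ch^2}{\sqrt\lambda}\Big)^b.$$

The right side tends to zero by (2). For at most $N\le e^h$ nonnegative terms, Hölder's inequality gives $\sum x_T\le e(\sum x_T^q)^{1/q}$. Hence the simple forest trees with $b\ge1$ have total weight $o_p(R_0)$.

*Trees with $l_*$ leaves.* If $b=0$, every leaf holds at least $cn$ observations, so $Z_A^2\le C$ by (F1). Also $\Delta_T\le\|g\|^2\le Cu$. By (12) and (15), on $\mathcal E$,

$$\sum_{T\text{ simple}:\ b=0,\ \Delta_T\ge D}R(T)/R_0\le Ce^{-cD}\qquad\text{for all }D\ge0.\tag{18}$$

Conversely, fix $D$ and take any tree with $l_*$ leaves and $\Delta_T\le D$. It is regular and all its cuts are pinned, so it is simple. Since $g$ has at most $\lambda^C$ nonzero entries,

$$\Delta_T=\|g\|^2-\|H_Tg\|^2\ge\|g\|^2/2.$$

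By (14), $u$ is bounded. Then (12) and (13) give, on $\mathcal E$,

$$R(T)/R_0\ge c(D,\varepsilon)>0.\tag{19}$$

**Combining the cases.** By B3 and (19), the denominator of $r$, divided by $R_0$, is bounded away from zero in probability. Lemma A.1, the two cases and (18) now prove part (a).

For part (b), Lemma A.4 shows that whp $l_0=l_*$. If the stated minimum diverges in probability, it exceeds some deterministic $D_n\to\infty$ whp, and part (a) applies. Otherwise there is a $D$ such that, along a subsequence and with probability bounded away from zero, some false tree with $l_*$ leaves has $\Delta_T\le D$. The total weight of the forest is $O_p(R_0)$, by (18) with $D=0$. By (19), that tree keeps a nonvanishing share of the weight. ∎

### A.6 Proof of Theorem 4.2

Pass to a subsequence on which $\log N\ge c\lambda^{1/4}$. Put $K=\lfloor c_2\min(\log N,\sqrt\lambda)\rfloor$ and $H=e^K$, where $c_2$ is a small constant.

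Fix a leaf of $T_*$. Order by first coordinate the observations of this leaf that lie in the middle third of its first side. Whp there are at least $cn$ of them. A *run* is a block of at most $K$ consecutive observations in this list. For any set $I$ of these observations, $G_I=e^{Z_I^2/2}$.

Let $T_1=T_*$. For $j\ge2$, restrict the list to $S_j$. Among the runs of the restricted list with $G_I\ge n/H^2$, choose one uniformly. Form $T_j$ by adding to $T_*$ two cuts, at distance $n^{-3}$ outside the ends of that run. If no run qualifies, put $T_j=T_*$. For the given $f$ and $\sigma$, this rule uses only the observations in $S_j$, and all its trees are true.

Since $\mathbb P(G_I\ge x)\le1/x$, the expected number of qualifying runs is at most $KH^2$, both in the full list and in a restricted list. So whp the full list has at most $H^3$ qualifying runs. Also whp, the conditional mean number in a restricted list, given the data, is at most $H^3$.

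A given qualifying run of the full list lies in $S_j$ with probability at least $(\rho/2)^K$. By Markov's inequality, the restricted list has more than $2H^3(2/\rho)^K$ qualifying runs with probability at most $(\rho/2)^K/2$. Hence $T_j$ chooses the given run with conditional probability at least $e^{-CK}$, independently over $j$.

For small $c_2$, we have $H^3\exp\{-(N-1)e^{-CK}\}\to0$. Moreover, whp no two first coordinates are within $n^{-3}$ of each other. Thus whp every qualifying run $I$ of the full list is a leaf of some forest tree, and that tree has $W\ge G_I/n$. Different runs give different partitions.

Consider the sum over runs of the full list

$$\Sigma=\sum_I\frac{G_I}n\,1\{n/H^2\le G_I\le n/H\}.$$

There are at least $cnK$ runs, so

$$E\Sigma\ge cK\Big(\sqrt{2\lambda-2K}-\sqrt{2\lambda-4K}\Big)\ge cK^2/\sqrt\lambda\ge c.$$

Each term is at most $1/H$, and each run meets at most $2K^2$ runs. Hence $\operatorname{Var}\Sigma\le2K^2H^{-1}E\Sigma$, and $\Sigma/E\Sigma\to_p1$.

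By Lemma A.1(a), the fiducial odds against $T_*$ are whp at least $cK^2/\{\sqrt\lambda\,W(T_*)\}$. Since $2\log W(T_*)\sim\chi^2_{l_*}$, both assertions follow. ∎

### A.7 Proof of Theorem 4.3

The upper bound proceeds one model at a time, as in Rossell (2018). Replace $l_*$ by $l_0$ in $W$ and $R_0$. Lemma A.1 remains valid for the trees of $\mathcal T$. Indeed, (6) follows from a union bound over $|\mathcal T|\le n$ fixed trees, and the beta moment is summed over at most $n$ trees.

A true tree with $l_0$ leaves has $W\ge1$. For any fixed tree,

$$\prod_AG_A=e^{Z^2/2}e^{V_T/2}\Lambda_T.$$

Here $Z=n^{-1/2}\sum_i\epsilon_i$ is common to all trees and $V_T\sim\chi^2_{l-1}$. The variable $\Lambda_T$ is independent of $V_T$ and satisfies $E\Lambda_T^t=e^{-t(1-t)\Delta_T/2}$.

Put $x_T=C^ln^{-(l-l_0)/2}e^{V_T/2}\Lambda_T$. For $l>l_0$ and $t=1-1/\lambda$,

$$Ex_T^t\le C^ln^{-(l-l_0)/2}\lambda^{(l-1)/2}\le Cn^{-1/2}\lambda^{l_0/2}.$$

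For a false tree with $l\le l_0$, we have $Ex_T^{1/2}\le Cn^{l_0/4}e^{-\Delta_T/8}\le n^{-2}$. In each group, $(\sum x_T)^t\le\sum x_T^t\to_p0$ with the corresponding exponent $t$. This proves consistency.

For sharpness, let $f=0$ and $n=m^2$ with $m$ prime. Index the observations by $(a,b)\in\mathbb Z_m^2$. For $1\le j\le\lceil\sqrt n\,\lambda^{-l_0/2}\rceil$, let predictor $j$ be $a+jb\bmod m$, and let $T_j$ split it into $l_0+1$ nonempty intervals. Add one tree with $l_0$ leaves; it has $W=O_p(1)$.

Any two predictors take each pair of values exactly once. Hence the $V_{T_j}$ are independent $\chi^2_{l_0}$ variables. The sum

$$\sum_jn^{-1/2}e^{V_{T_j}/2}\,1\{V_{T_j}\le\lambda/2\}$$

is a lower bound for $\sum_jW(T_j)$. Its mean is of order one and its variance is $O(n^{-1/4})$. The odds against $\mathcal T_{l_0}$ therefore do not tend to zero. ∎

## References

Arias-Castro, E., Donoho, D. L. and Huo, X. (2005). Near-optimal detection of geometric objects by fast multiscale methods. *IEEE Trans. Inform. Theory* 51.

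Breiman, L. (2001). Random forests. *Machine Learning* 45.

Dümbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* 29.

Hannig, J., Iyer, H., Lai, R. C. S. and Lee, T. C. M. (2016). Generalized fiducial inference: a review and new results. *J. Amer. Statist. Assoc.* 111.

Hannig, J. and Lee, T. C. M. (2009). Generalized fiducial inference for wavelet regression. *Biometrika* 96.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* 69.

Kabluchko, Z. (2007). Extreme-value analysis of standardized Gaussian increments. arXiv:0706.1849.

Kim, J. and Ročková, V. (2023). On mixing rates for Bayesian CART. arXiv:2306.00126.

Ročková, V. and van der Pas, S. (2020). Posterior concentration for Bayesian regression trees and forests. *Ann. Statist.* 48.

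Rossell, D. (2018). Concentration of posterior probabilities and normalized $L_0$ criteria. arXiv:1806.04071.

Siegmund, D. and Venkatraman, E. S. (1995). Using the generalized likelihood ratio statistic for sequential detection of a change-point. *Ann. Statist.* 23.

Verzelen, N., Fromont, M., Lerasle, M. and Reynaud-Bouret, P. (2020). Optimal change-point detection and localization. arXiv:2010.11470.

Wager, S. and Athey, S. (2018). Estimation and inference of heterogeneous treatment effects using random forests. *J. Amer. Statist. Assoc.* 113.

Wager, S. and Walther, G. (2015). Adaptive concentration of regression trees, with application to random forests. arXiv:1503.06388.

Wu, S., Hannig, J. and Lee, T. C. M. (2019). Uncertainty quantification in ensembles of honest regression trees using generalized fiducial inference. arXiv:1911.06177.

Yao, Y.-C. (1988). Estimating the number of change-points via Schwarz' criterion. *Statist. Probab. Lett.* 6.
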